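# Stochastic linear quadratic control with rare hidden regime switches: the stabilization threshold and its logarithmic correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an infinite-horizon stochastic linear-quadratic (SLQ, for short) problem with multiplicative noise and a regime that need not be observed, so that the control must both regulate and probe. Controls are Lipschitz state feedbacks, updated at sampling times from the observed past. Suppose that transitions between classes of regimes have rates of order $\varepsilon$. We prove that the best mean-square growth rate converges, as $\varepsilon\to0$, to the largest optimal rate in a family of problems weighted by Chernoff integrals. This limit can be strictly larger than the limit for an observed regime. For a fully hidden regime and regime-independent elliptic noise, each problem in the family is fully observed and carries an explicit reward for information, which gives an explicit formula for a scalar state. If, in addition, the chain is irreducible and the worst problem in the family is unique, interior, smooth and nondegenerate, then the rate exceeds its limit by $(\Lambda+o(1))/\log^2\varepsilon$. Here $\Lambda>0$ is a nonlinear principal eigenvalue of a polytope determined by the switching graph. Three examples illustrate the results.

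## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying a standard Brownian motion $W=(W_1,\dots,W_d)$ and an independent Markov chain $\alpha$ with state space $\mathcal S=\{1,\dots,L\}$ and generator $\Pi=[\pi_{ij}]$. We write $\mathbb E_i$ for the expectation given $\alpha_0=i$, and $\|q\|=\sum_iq_i$ for a nonnegative vector $q$. The letters $K$ and $c$ denote positive constants that may change from line to line.

Consider the controlled stochastic differential equation (SDE, for short)
$$
dX=[A(\alpha_t)X+B(\alpha_t)u]\,dt+\sum_{l=1}^d[C_l(\alpha_t)X+D_l(\alpha_t)u]\,dW_l,\qquad X(0)=x, \tag{1.1}
$$
with $X(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The controller sees only the path $\omega=(X,y)$, where $y(t)=g(\alpha_t)$ for a given function $g$. The regime is observed if $g$ is injective and fully hidden if $g$ is constant.

A *strategy* consists of a sampling period $\tau=2^{-k}$ and Borel maps $F_j$, and acts by
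$$
u(t)=F_j\big(\omega|_{[0,j\tau]},X(t),y(t)\big),\qquad j\tau\le t<(j+1)\tau . \tag{1.2}
$$
Each $F_j$ vanishes when its second argument is zero. It is Lipschitz in that argument, uniformly in $j$ and in the other arguments. No bound on the sampling frequency, the Lipschitz constant or the memory is prescribed. Under a strategy, (1.1) has a unique strong solution and $|u|\le K|X|$. Given matrices $Q(i)>0$ and $R(i)\ge0$, the cost functional is
$$
J_r(x,i;u)=\mathbb E_i\int_0^\infty e^{-rt}\big[\langle Q(\alpha_t)X,X\rangle+\langle R(\alpha_t)u,u\rangle\big]dt .
$$

**Problem (H-SLQ).** Determine the critical discount rate
$$
r_*(\Pi)=\inf\Big\{r\in\mathbb R\ \Big|\ \sup_{|x|=1,\,i\in\mathcal S}J_r(x,i;u)<\infty\text{ for some strategy }u\Big\}.
$$

By (2.1) below, $r_*(\Pi)$ is also the best exponential growth rate of $\mathbb E|X(t)|^2$. We call the system *stabilizable* if $r_*(\Pi)<0$.

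For an observed regime, such questions are settled by coupled algebraic Riccati equations; see Ji and Chizeck [13] and Li, Zhou and Ait Rami [16]. Wu, Li and Zhang [20], extending Sun and Yong [18], showed that admissible controls exist for all initial pairs exactly when a static regime-dependent stabilizer exists. They then solved the indefinite SLQ problem and its discounted version. Their feedback needs the current regime.

With a hidden regime, the control also determines what is learned. This is the dual control problem of Feldbaum [9]. Caines and Zhang [4] and Bercu, Dufour and Yin [1] gave sufficient conditions for stabilization by filter-based controls. Necessary and sufficient conditions of Riccati type were obtained by Xue and Guo [21] in discrete time and by Guo [11] in continuous time. The noise in these works is additive, so a large state is very informative. The same holds for the learning results of Sattar et al. [17], where the regime is observed. Under nondegenerate multiplicative noise, the signal-to-noise ratio stays bounded however large the state becomes. Limitations caused by multiplicative observation noise were studied, for a known scalar plant, by Ding et al. [7].

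One might expect rare switches to be harmless, since a filter then identifies the regime with vanishing error probability [14]. We show that this expectation is false, and we find what replaces it:

- **The threshold.** Let $\Pi=\Pi^0+\varepsilon\Pi^1$, where $\Pi^0$ splits $\mathcal S$ into closed classes. Then $r_*(\Pi)\to\max_\theta\rho(\theta)$. Here $\theta$ ranges over probability vectors on the classes, and $\rho(\theta)$ is the optimal rate under the geometric mean of the controlled observation laws (Theorem 3.1). All coefficients may depend on the regime, the noise may be degenerate, and $g$ is arbitrary.
- **The value of probing.** For a fully hidden regime and regime-independent elliptic noise, $\rho(\theta)$ is the optimal rate of the averaged plant, discounted at an explicit control-dependent information rate (Proposition 4.1). In Example 6.1, no strategy improves on $u=0$ as $\varepsilon\to0$, although feedback does improve on it when the regime is observed.
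- **The correction.** Under the same assumptions, irreducibility and the regularity conditions of Section 5,
$$
r_*(\varepsilon\Pi)=\max_\theta\rho(\theta)+\frac{\Lambda+o(1)}{\log^2\varepsilon},\qquad\Lambda>0
$$
(Theorem 5.1). This holds in any dimension and for any number $L\ge2$ of regimes. The constant $\Lambda$ depends on $\Pi$ only through the set of possible transitions.

Several of our tools come from other subjects. Geometric means of likelihoods go back to Chernoff [6]. Section 3 uses a potential argument of the kind found in approachability and exponential weighting [2, 5]. Section 5 combines perturbed test functions [8] with an inflation of small weights similar to that in [12]. Its limit equation is an anisotropic form of the state-constraint problem of Lasry and Lions [15]. A correction of order $1/\log^2\varepsilon$ is familiar from the work of Brunet and Derrida [3] on fronts with a cutoff.

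The paper proceeds as follows. Section 2 gives a Lyapunov criterion and defines $\rho$. Section 3 identifies the threshold, and Section 4 makes it explicit for nondegenerate noise. Section 5 proves the logarithmic law. Section 6 contains examples.

## 2. A Lyapunov criterion and the Chernoff rates

Fix a strategy. Since $|u|\le K|X|$, Itô's formula shows that $e^{-Kt}|X(t)|^2$ is a supermartingale and $e^{Kt}|X(t)|^2$ is a submartingale for large $K$. This remains true conditionally on the whole regime path. All moments of $\sup_{s\le t}|X(s)|$ are finite, and $X$ never vanishes if $x\ne0$. In particular, $\mathbb E_i|X(t)|^2\le K\int_{t-1}^t\mathbb E_i|X(s)|^2ds$ for $t\ge1$. Hence
$$
r_*(\Pi)=\inf\big\{r\mid \text{some strategy has }\mathbb E_i|X(t)|^2\le Ke^{rt}|x|^2\text{ for all }x,i,t\big\}. \tag{2.1}
$$

A *block* is a pair $(u,h)$ of a strategy and a dyadic duration $h>0$. For a block and an initial state $x$, let
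$$
P_{ij}(\cdot)=\mathbb P\big(\omega|_{[0,h]}\in\cdot\,,\ \alpha_h=j\mid\alpha_0=i\big),\qquad P_i=\sum_jP_{ij}.
$$
Let $\mathbb Q$ dominate these measures. For a function $V(x,q)$ that is positively homogeneous of degree one in $q\in\mathbb R^L_+$, set
$$
q_j^+=\sum_iq_i\frac{dP_{ij}}{d\mathbb Q},\qquad \mathcal TV(x,q)=\int V(X(h),q^+)\,d\mathbb Q .
$$
This does not depend on $\mathbb Q$. If $V$ is nondecreasing in $q$, so is $\mathcal TV$.

**Lemma 2.1.** *Let $V$ be Borel and positively homogeneous of degree one in $q$, with $c|x|^2\|q\|\le V\le K|x|^2\|q\|$. Suppose that there are finitely many blocks such that, at each $(x,q)$, one of them satisfies*
$$
\mathcal TV(x,q)\le e^{rh}V(x,q). \tag{2.2}
$$
*Then $r_*(\Pi)\le r$.*

*Proof.* Give $\alpha_0$ the uniform law $p_0$, and set $t_0=0$. At time $t_k$, run the first block that satisfies (2.2) at $(X(t_k),p_k)$, with time restarted. Then set $t_{k+1}=t_k+h$ and $p_{k+1}=p_k^+/\|p_k^+\|$. The densities can be chosen jointly Borel in $(x,\omega)$, so this defines a strategy.

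By Bayes' formula, $p_k$ is the law of $\alpha_{t_k}$ given the observations in the first $k$ blocks. The corresponding conditional mean of $V(X(t_{k+1}),p_{k+1})$ is $\mathcal TV(X(t_k),p_k)$. Thus $e^{-rt_k}V(X(t_k),p_k)$ is a supermartingale.

Let $T$ be the first $t_k\ge t$. Then $T-t$ is bounded independently of $t$, and optional stopping gives $\mathbb E|X(T)|^2\le Ke^{rt}|x|^2$. The submartingale property above gives $\mathbb E|X(t)|^2\le K\,\mathbb E|X(T)|^2$. Since $p_0$ is uniform, (2.1) applies. ∎

Now let $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_\kappa$ be a partition, and let $\Pi^0$ be a generator with no transitions between different classes. Denote by $\Delta$ the probability simplex in $\mathbb R^\kappa$. For a strategy run on $[0,t]$ under $\Pi^0$, put
$$
f_k=\sum_{i\in\mathcal S_k}\frac{dP_i}{d\mathbb Q},\qquad f^\theta=\prod_kf_k^{\theta_k}\quad(\theta\in\Delta,\ 0^0=1).
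$$

**Definition 2.2.** The *Chernoff cost* is
$$
\mathcal C_\theta(t,x;u)=\int|X(t)|^2f^\theta\,d\mathbb Q .
$$
The *Chernoff rate* $\rho(\theta)$ is the infimum of all $r$ for which some strategy satisfies $\mathcal C_\theta(t,x;u)\le Ke^{rt}|x|^2$ for all $t,x$.

The densities $f_k$ depend on the strategy. A strategy can therefore reduce $\mathcal C_\theta$ by reducing the state or by making the classes easier to distinguish.

## 3. The threshold under rare switching

**Theorem 3.1.** *Let $\Pi^0$ be as above, and let $\Pi^1$ be any generator on $\mathcal S$. Then, in $[-\infty,\infty)$,*
$$
\lim_{\varepsilon\downarrow0}r_*(\Pi^0+\varepsilon\Pi^1)=r_*(\Pi^0)=\max_{\theta\in\Delta}\rho(\theta)=:\bar\rho .
$$
*Moreover, $r_*(\Pi^0+\varepsilon\Pi^1)\ge\bar\rho-\varepsilon\max_i|\pi^1_{ii}|$ for every $\varepsilon>0$.*

The following lemma is used here and in Section 5. It does not require the observation laws to be mutually absolutely continuous.

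**Lemma 3.2.** *Let $\Theta\subset\Delta$ be compact, let $\rho<r$ on $\Theta$, and let $\delta>0$. There exist $\eta\in(0,1]$ and finitely many blocks such that, for each $\theta\in\Theta$, one of them satisfies*
$$
\int|X(h)|^2\prod_k(f_k+\eta\|f\|)^{\theta_k}\,d\mathbb Q\le\delta e^{rh}|x|^2,\qquad\forall x. \tag{3.1}
$$

*Proof.* Fix $\theta^0\in\Theta$. Since $\rho(\theta^0)<r$, some block has $\mathcal C_{\theta^0}(h,x;u)\le\frac\delta2e^{rh}|x|^2$ for all $x$. It also satisfies $\int|X(h)|^2\|f\|\,d\mathbb Q\le K|x|^2$.

For any $\delta'>0$, if $\eta$ is small and $\theta$ is near $\theta^0$, then
$$
\prod_k(f_k+\eta\|f\|)^{\theta_k}\le f^{\theta^0}+\delta'\|f\|,\qquad\forall f\in\mathbb R_+^\kappa .
$$
Indeed, we may take $\|f\|=1$. The factors with $\theta^0_k=0$ have product at most $1+\eta$. The product of the others converges to $f^{\theta^0}$, uniformly in $f$, as $(\eta,\theta)\to(0,\theta^0)$.

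Taking $\delta'$ small gives (3.1) near $\theta^0$. Choose a finite subcover of $\Theta$ and the smallest of the corresponding $\eta$. ∎

**Proof of Theorem 3.1.** *Step 1: the generator $\Pi^0$.* Since $f^\theta\le\|f\|$, we have $\mathcal C_\theta\le\sum_i\mathbb E_i|X(t)|^2$. Thus $\rho\le r_*(\Pi^0)$ on $\Delta$.

Conversely, suppose that $\rho<r$ on $\Delta$. Apply Lemma 3.2 with $\Theta=\Delta$ and $\delta=1/4$. Weighted power means converge to geometric means uniformly on $\Delta\times[\eta,1+\eta]^\kappa$. Hence, for some $\gamma\in(0,1]$,
$$
\Big(\sum_k\theta_kf_k^\gamma\Big)^{1/\gamma}\le2\prod_k(f_k+\eta\|f\|)^{\theta_k},\qquad\forall\theta\in\Delta,\ f\ge0. \tag{3.2}
$$
For $q\neq0$, define
$$
w_k=\sum_{i\in\mathcal S_k}q_i,\qquad V(x,q)=|x|^2\Big(\sum_kw_k^\gamma\Big)^{1/\gamma},\qquad\theta_k=\frac{w_k^\gamma}{\sum_jw_j^\gamma}. \tag{3.3}
$$
The classes are closed, so $\sum_{j\in\mathcal S_k}q_j^+\le w_kf_k$. Therefore
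$$
V(X(h),q^+)\le|X(h)|^2\Big(\sum_kw_k^\gamma\Big)^{1/\gamma}\Big(\sum_k\theta_kf_k^\gamma\Big)^{1/\gamma}.
$$
By (3.1) and (3.2), the block assigned to $\theta$ satisfies $\mathcal TV\le\frac12e^{rh}V$. There are finitely many durations, so Lemma 2.1 gives the strict inequality $r_*(\Pi^0)<r$. Consequently, $\sup\rho$ equals $r_*(\Pi^0)$ and is attained.

*Step 2: the perturbation.* For a fixed strategy, the second moment conditional on the regime path does not depend on the generator. On $[0,t]$, the law of that path under $\Pi^0+\varepsilon\Pi^1$ dominates $\exp(-\varepsilon t\max_i|\pi_{ii}^1|)$ times its law under $\Pi^0$. This proves the lower bound.

Let $r>r_*(\Pi^0)$. Choose a block with $\mathbb E_i|X(h)|^2\le\frac12e^{rh}|x|^2$ under $\Pi^0$, for all $x,i$. The laws of the regime path on $[0,h]$ converge in total variation as $\varepsilon\to0$, and the conditional second moment is at most $e^{Kh}|x|^2$. Hence $\mathbb E_i|X(h)|^2\le e^{rh}|x|^2$ for small $\varepsilon$. Lemma 2.1 with $V=|x|^2\|q\|$ completes the proof. ∎

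**Remark 3.3.** If $y$ reveals the class, then $f^\theta=0$ unless $\theta$ is a vertex of $\Delta$, and $\bar\rho$ is the largest optimal rate of a single class. Any loss caused by hiding the class thus comes from the other points of $\Delta$. By (3.3), the strategy constructed above selects its Chernoff problem using a small power of the posterior.

## 4. Nondegenerate noise

Write
$$
b_i(x,u)=A(i)x+B(i)u,\qquad a(x,u)=\sum_l(C_lx+D_lu)(C_lx+D_lu)^\top .
$$
From now on we make the following assumption.

**(H1)** The function $g$ is constant, the matrices $C_l,D_l$ do not depend on the regime, and $a(x,u)\ge c(|x|^2+|u|^2)I$.

We take $\Pi^0=0$, so that each regime is a class, and we study the generator $\varepsilon\Pi$. Set
$$
b_\theta=\sum_i\theta_ib_i,\qquad\Gamma_{ij}=b_i^\top a^{-1}b_j,\qquad I_\theta=\frac12\Big(\sum_i\theta_i\Gamma_{ii}-\sum_{i,j}\theta_i\theta_j\Gamma_{ij}\Big),
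$$
and
$$
\mathcal L^{\theta,u}\varphi=\tfrac12\operatorname{tr}(a\nabla^2\varphi)+b_\theta\cdot\nabla\varphi-I_\theta\varphi .
$$
By (H1), $\Gamma$ is bounded. For $\theta\in\Delta$, the information rate $I_\theta$ equals $\frac12\sum_i\theta_i|a^{-1/2}(b_i-b_\theta)|^2\ge0$.

**Proposition 4.1.** *Let (H1) hold. For $x\neq0$ and every strategy,*
$$
\mathcal C_\theta(t,x;u)=\mathbb E^\theta\Big[|X(t)|^2\exp\Big(-\int_0^tI_\theta(X,u)\,ds\Big)\Big], \tag{4.1}
$$
*where $\mathbb E^\theta$ refers to (1.1) with drift $b_\theta$. Let $\varphi$ be positive, $C^2$ and homogeneous of degree two on $\mathbb R^n\setminus\{0\}$.*

(i) *If $\mathcal L^{\theta,u}\varphi\ge r\varphi$ for all $u$, then $\rho(\theta)\ge r$.*

(ii) *If $\mathcal L^{\theta,u(x)}\varphi\le r\varphi$ for a Lipschitz feedback with $u(0)=0$, then $\rho(\theta)\le r$.*

*Proof.* Let $\mathbb Q$ be the law of the solution with zero drift under the same strategy. Since $\Gamma$ is bounded, Girsanov's theorem gives
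$$
f_i=\exp\Big(\int_0^tb_i^\top a^{-1}dX-\frac12\int_0^t\Gamma_{ii}\,ds\Big).
$$
Thus $f^\theta$ is the Girsanov density for the drift $b_\theta$, multiplied by $\exp(-\int I_\theta\,ds)$. This proves (4.1).

In cases (i) and (ii), respectively, $\exp(-rt-\int_0^tI_\theta\,ds)\varphi(X(t))$ is a local submartingale or supermartingale for the averaged system. The moment bounds of Section 2 remove the localization. Since $\varphi$ is comparable to $|x|^2$, both claims follow. ∎

**Corollary 4.2.** *Let (H1) hold.*

(i) *If every averaged plant with drift $b_\theta$, $\theta\in\Delta$, has a static linear mean-square stabilizer, then $r_*(\varepsilon\Pi)<0$ for all small $\varepsilon$.*

(ii) *If $n=1$, then*
$$
\lim_{\varepsilon\downarrow0}r_*(\varepsilon\Pi)=\max_{\theta\in\Delta}\min_{k\in\mathbb R^m}\Phi(\theta,k),\qquad \Phi(\theta,k)=2b_\theta(1,k)+a(1,k)-I_\theta(1,k). \tag{4.2}
$$

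*Proof.* For (i), use $I_\theta\ge0$ in (4.1). For (ii), Proposition 4.1 with $\varphi=x^2$ and $u=kx$ gives $\rho(\theta)=\min_k\Phi(\theta,k)$. In both cases, apply Theorem 3.1. ∎

## 5. The logarithmic correction

Let $L\ge2$ and $\mathcal Z=\{z\in\mathbb R^L\mid\sum_iz_i=0\}$. We assume that the worst Chernoff problem is regular in the following sense.

**(H2)** The function $\rho$ has a unique maximizer $\theta^*$, which lies in the relative interior of $\Delta$. For $\theta\in\Delta$ near $\theta^*$, there are functions $\varphi_\theta(x)>0$ and $u_\theta(x)$, smooth in $(\theta,x)$ for $x\ne0$. They satisfy $\varphi_\theta(tx)=t^2\varphi_\theta(x)$ and $u_\theta(tx)=tu_\theta(x)$ for real $t\neq0$, and
$$
\mathcal L^{\theta,u}\varphi_\theta(x)-\rho(\theta)\varphi_\theta(x)\ge c|u-u_\theta(x)|^2,\qquad\forall u, \tag{5.1}
$$
with equality at $u=u_\theta(x)$.

Under (H2), $\rho$ is smooth near $\theta^*$. Let $H=-\nabla^2\rho(\theta^*)$, viewed as a symmetric operator on $\mathcal Z$.

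We need a second symmetric operator $\Sigma$ on $\mathcal Z$. Put $\varphi=\varphi_{\theta^*}$ and $\mathcal L^*=\mathcal L^{\theta^*,u_{\theta^*}(x)}$. The map $F\mapsto\varphi^{-1}(\mathcal L^*-\bar\rho)(\varphi F)$ is an elliptic operator on the projective space of $\mathbb R^n$, with no zero-order term. By the Fredholm alternative and the maximum principle, every smooth function is the sum of a unique constant and an element of its range. (For $n=1$ this is trivial.) Hence there are a unique $\Sigma$ and a smooth, even, symmetric-operator-valued function $\chi(x)$, homogeneous of degree two, such that
$$
(\mathcal L^*-\bar\rho)\langle\chi v,v\rangle+(\partial_v\mathcal L)(\partial_v\varphi_\theta)+\tfrac12\langle\Gamma v,v\rangle\varphi=\tfrac12\langle\Sigma v,v\rangle\varphi,\qquad v\in\mathcal Z. \tag{5.2}
$$
Here $\partial_v$ differentiates in $\theta$ with $u$ fixed, and all terms are evaluated at $(\theta^*,u_{\theta^*}(x))$. If $\varphi_\theta$ does not depend on $\theta$ and $\Gamma(x,u_{\theta^*}(x))$ is constant, then $\Sigma$ is simply the restriction of the form $\Gamma$ to $\mathcal Z$.

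Let $\mathcal E=\{(i,j)\mid i\ne j,\ \pi_{ij}>0\}$, and define the *switching polytope*
$$
G=\{z\in\mathcal Z\mid z_i-z_j<1\text{ for all }(i,j)\in\mathcal E\}.
$$
It is bounded when $\Pi$ is irreducible. Finally, set
$$
\mathcal G\psi=\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi)-\tfrac12\langle H\nabla\psi,\nabla\psi\rangle,
$$
$$
\Lambda=\Lambda(G)=\sup\{\lambda\mid\mathcal G\psi\ge\lambda\text{ in }G\text{ for some }\psi\in C^\infty(G)\}.
$$

**Theorem 5.1.** *Let (H1) and (H2) hold, let $H>0$ and $\Sigma>0$ on $\mathcal Z$, and let $\Pi$ be irreducible. Then $0<\Lambda<\infty$ and*
$$
r_*(\varepsilon\Pi)=\bar\rho+\frac{\Lambda+o(1)}{\log^2\varepsilon},\qquad\varepsilon\downarrow0.
$$
*In particular, the system is stabilizable for all small $\varepsilon>0$ if and only if $\bar\rho<0$.*

We first record some properties of $\Lambda$. Scaling gives $\Lambda(tG)=t^{-2}\Lambda(G)$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\frac12\operatorname{tr}(\Sigma\nabla^2)$ on $G$. If $H=\gamma\Sigma$, then $w=e^{-\gamma\psi}$ satisfies $-\frac12\operatorname{tr}(\Sigma\nabla^2w)=\gamma(\mathcal G\psi)w$. The characterization of $\lambda_1$ by positive supersolutions then gives $\Lambda=\lambda_1/\gamma$. By comparison,
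$$
\gamma_1\Sigma\le H\le\gamma_2\Sigma,\ \ \gamma_1>0\quad\Longrightarrow\quad\lambda_1/\gamma_2\le\Lambda\le\lambda_1/\gamma_1. \tag{5.3}
$$
Thus $0<\Lambda<\infty$. For $L=2$ and $v=(1,-1)$, we obtain
$$
\Lambda=\frac{\pi^2\langle\Sigma v,v\rangle^2}{8\langle Hv,v\rangle}. \tag{5.4}
$$

The proof of the theorem needs some preparation. Let $\mathbb Q$ be the zero-drift law of Section 4. Averaging the Girsanov density over the regime path shows that $q^+=q(h)$, where $q(\cdot)$ solves the Wonham–Zakai equation [19, 22]
$$
dq_j=q_j\,b_j^\top a^{-1}dX+\varepsilon\sum_iq_i\pi_{ij}\,dt .
$$
In the coordinates $\ell_i=\log q_i$, with $\partial_i=\partial/\partial\ell_i$, the generator of $(X,q)$ under $\mathbb Q$ is $\mathcal A^u+\mathcal J_\varepsilon$, where
$$
\mathcal A^uV=\tfrac12\operatorname{tr}(a\nabla_x^2V)+\sum_ib_i\cdot\nabla_x\partial_iV+\tfrac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_jV-\tfrac12\sum_i\Gamma_{ii}\partial_iV,
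$$
$$
\mathcal J_\varepsilon V=\varepsilon\sum_{i,j}\pi_{ij}e^{\ell_i-\ell_j}\partial_jV .
$$
For $V=e^{\Psi(\ell)}w(x,\ell)$ and $\theta=\nabla\Psi(\ell)$, direct differentiation gives
$$
e^{-\Psi}\mathcal A^uV=\mathcal L^{\theta,u}w+\sum_i(\partial_{\theta_i}\mathcal L^{\theta,u})\partial_iw+\tfrac12\sum_{i,j}\Gamma_{ij}\big(\partial_i\partial_jw+w\,\partial_i\partial_j\Psi\big). \tag{5.5}
$$
Throughout, $N=\log(1/\varepsilon)$, and $z$ is the orthogonal projection of $\ell/N$ onto $\mathcal Z$.

**Lemma 5.2.** *Let $\psi$ be smooth, with bounded derivatives up to order four on the region considered. Set $\theta=\theta^*+N^{-1}\nabla\psi(z)$ and*
$$
V^\psi(x,\ell)=e^{\theta^*\cdot\ell+\psi(z)}\Big[\varphi_\theta(x)+N^{-2}\operatorname{tr}\big(\chi(x)\nabla^2\psi(z)\big)\Big].
$$
*For large $N$, we have $\nabla_\ell\log V^\psi=\theta^*+O(N^{-1})$ and*
$$
\mathcal A^uV^\psi\ge\big(\bar\rho+N^{-2}\mathcal G\psi(z)-KN^{-3}\big)V^\psi,\qquad\forall u,
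$$
$$
\mathcal A^{u_\theta(x)}V^\psi\le\big(\bar\rho+N^{-2}\mathcal G\psi(z)+KN^{-3}\big)V^\psi .
$$

*Proof.* The first assertion is immediate. For the others, take $|x|=1$ and put $t=|u-u_\theta(x)|$. The coefficients in (5.5) differ from their values at $(\theta^*,u_{\theta^*}(x))$ by $O(N^{-1}+t+t^2)$.

Let $w$ be the bracket in the definition of $V^\psi$. Then
$$
\nabla^2\Psi=N^{-2}\nabla^2\psi,\qquad\nabla_\ell w=N^{-2}\nabla^2\psi\,\nabla_\theta\varphi_\theta+O(N^{-3}),\qquad\nabla_\ell^2w=O(N^{-3}),
$$
and the last two relations can be differentiated in $x$. Substitute into (5.5), and apply (5.2) to the eigenvectors of $\nabla^2\psi$. This gives
$$
\begin{aligned}
e^{-\Psi}\mathcal A^uV^\psi={}&\Big[\rho(\theta)+\tfrac12N^{-2}\operatorname{tr}(\Sigma\nabla^2\psi)\Big]w+\big(\mathcal L^{\theta,u}-\rho(\theta)\big)\varphi_\theta\\
&+O\big(N^{-3}+N^{-2}(t+t^2)\big).
\end{aligned}
$$
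By (5.1), the second term is at least $ct^2$ and vanishes at $t=0$. For large $N$, we have $ct^2-KN^{-2}(t+t^2)\ge-KN^{-4}$. It remains to use
$$
\rho(\theta)=\bar\rho-\tfrac12N^{-2}\langle H\nabla\psi,\nabla\psi\rangle+O(N^{-3}).\qquad∎
$$

For $s\in(0,1)$, write $G_k=s^kG$.

**Lemma 5.3.** *Let $\lambda>s^{-8}\Lambda$ and $M_1>0$. There exist $\psi\in C^\infty(\mathcal Z)$ and $z^0\in G_3$ such that*
$$
\mathcal G\psi\le\lambda,\qquad\psi\ge0=\psi(z^0),\qquad\psi\ge M_1\ \text{ on }\partial G_2 .
$$

*Proof.* Choose linear coordinates in which $\Sigma=I$, and place $\overline G$ inside a large cubic torus. We use the following standard result (see [10]). For a smooth periodic $U$ and $H>0$, there are a constant $c_U$ and a smooth periodic function $\psi$ with $\mathcal G\psi+U=c_U$.

Take smooth functions $U,\psi_0\ge0$ on the torus such that $U=0$ on $G_4$, $U=1$ outside $G_3$, $\psi_0=0$ on $G_3$ and $\psi_0=M_1$ on $\partial G_2$. For a number $p>0$, solve
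$$
\mathcal G\psi_p+pU=c_p,\qquad\min\psi_p=\psi_p(z^0)=0.
$$
Restriction to $G_4$ gives $c_p\le\Lambda(G_4)=s^{-8}\Lambda$. At the minimum, $pU(z^0)\le c_p$, so $z^0\in G_3$ for large $p$.

Choose $t>1$ with $ts^{-8}\Lambda\le\lambda$. Since $t^2>t$, Young's inequality gives
$$
\mathcal G(t\psi_p+\psi_0)\le t\,\mathcal G\psi_p+K\big(|\nabla\psi_0|^2+|\nabla^2\psi_0|\big)\le\lambda-tpU+KU,
$$
with $K$ independent of $p$. For large $p$, the periodic function $\psi=t\psi_p+\psi_0$ has the required properties. ∎

**Proof of Theorem 5.1.** *Step 1: the lower bound.* Fix $0<\lambda<\Lambda$ and $s\in(0,1)$. By scaling, there is a smooth $\psi$ with $\mathcal G\psi\ge s^4\lambda$ on $s^{-2}G$. After a cutoff, we may assume that $\psi\in C_c^\infty(\mathcal Z)$ and that the inequality holds on $s^{-1}G$.

Let $V=V^\psi$. Then $V\le K|x|^2\|q\|$. Since $\theta^*$ is interior, $cV\le\partial_jV\le KV$ for every $j$. Hence
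$$
\mathcal J_\varepsilon V\ge\Big(c\,\varepsilon\max_{(i,j)\in\mathcal E}e^{\ell_i-\ell_j}-K\varepsilon\Big)V .
$$
When $z\notin s^{-1}G$, the first term in parentheses is at least $c\,\varepsilon^{1-1/s}$, which tends to infinity. Together with Lemma 5.2, this gives, for all $\ell,u$, all $x\neq0$ and small $\varepsilon$,
$$
(\mathcal A^u+\mathcal J_\varepsilon)V\ge rV,\qquad r=\bar\rho+s^4\lambda N^{-2}-KN^{-3}.
$$
Start from $q=(1,\dots,1)$. Under any strategy, $X$ and $q$ have finite moments of their suprema on bounded intervals. Itô's formula therefore yields
$$
\sum_i\mathbb E_i|X(t)|^2=\mathbb E^{\mathbb Q}\big[|X(t)|^2\|q(t)\|\big]\ge c\,e^{rt}|x|^2 .
$$
Letting $s\uparrow1$ and $\lambda\uparrow\Lambda$, we obtain $\liminf N^2(r_*(\varepsilon\Pi)-\bar\rho)\ge\Lambda$.

*Step 2: a Lyapunov function for the upper bound.* Fix $s\in(0,1)$ and $\lambda'>\lambda>s^{-8}\Lambda$, and put $r=\bar\rho+\lambda'N^{-2}$.

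Choose $\delta_0>0$ such that the ball $|\theta-\theta^*|\le2\delta_0$ lies in the relative interior of $\Delta$ and in the neighborhood of (H2), and such that $\rho(\theta)\le\bar\rho-c|\theta-\theta^*|^2$ there. Using a cutoff in $\theta$, choose a smooth positive $\tilde\varphi_\theta$ that equals $\varphi_\theta$ for $|\theta-\theta^*|\le\delta_0$ and equals $\varphi$ for $|\theta-\theta^*|\ge2\delta_0$. Fix
$$
K_0>\sup_{\theta,\,|x|=1}|\log\tilde\varphi_\theta(x)|.
$$
Apply Lemma 3.2 at the level $\bar\rho$, with
$$
\Theta=\{\theta\in\Delta\mid|\theta-\theta^*|\ge\delta_0\},\qquad\delta=e^{-2K_0-2}. \tag{5.6}
$$
This fixes $\eta$ and finitely many blocks.

Let $\mathcal B\subset\mathcal Z$ be a closed ball of positive radius about $0$ with $\overline G_2+\mathcal B\subset G_1$. For $z^0\in G_3$, define a barrier on $G_1$ by
$$
t_{ij}(z)=\frac{s-z_i+z_j}{s-z^0_i+z^0_j},\qquad\beta=\sum_{\mathcal E}(t_{ij}-1-\log t_{ij}),\qquad t_{\min}=\min_{\mathcal E}t_{ij}.
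$$
We have $\nabla\beta\cdot(z-z^0)=\sum_{\mathcal E}(t_{ij}-1)^2/t_{ij}$, and the forms $z_i-z_j$, $(i,j)\in\mathcal E$, span the dual of $\mathcal Z$. It follows that
$$
|\nabla^k\beta|\le Kt_{\min}^{-k}\quad(k=2,3),\qquad|\nabla\beta|\ge c\,t_{\min}^{-1}\ \text{ outside }z^0+\mathcal B, \tag{5.7}
$$
with constants independent of $z^0\in G_3$.

Fix a large $M\ge1$. The requirements on $M$ in Steps 3 and 4 will not depend on $z^0$, $\psi$ or $\varepsilon$. Take $\psi$ and $z^0$ from Lemma 5.3 with
$$
M_1=6K_0+M\sup_{z^0\in G_3}\ \sup_{\overline G_2+\mathcal B}\beta .
$$
For $v\in\mathcal B$, define $V_v=V^{\psi(\cdot-v)}$ on $\{z-v\in\overline G_2\}$. For large $N$, the bracket in this function lies between $e^{-K_0}|x|^2$ and $e^{K_0}|x|^2$. On $\{z\in G_1\}$, define also
$$
\Psi_*(\ell)=\theta^*\cdot\ell+M\beta(z)+3K_0,\qquad V_*(x,\ell)=e^{\Psi_*(\ell)}\tilde\varphi_{\nabla\Psi_*(\ell)}(x).
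$$
For $x,q\ne0$, set
$$
V(x,q)=\min\big\{V_v(x,\ell)\mid v\in\mathcal B\cup\{*\},\ e^{\ell_i}\ge q_i\text{ for all }i\big\}, \tag{5.8}
$$
where each function is used only on its domain. Put $V=0$ if $x=0$ or $q=0$.

The minimum is attained, because $G$ is bounded and $\beta$ blows up at $\partial G_1$. The function $V$ is homogeneous of degree two in $x$. It is nondecreasing and homogeneous of degree one in $q$. It is comparable to $|x|^2\|q\|$, with constants depending on $\varepsilon$, and it is continuous for $x\ne0$ and positive $q$.

Call $(x,\ell,v)$ a *contact point* if $V(x,e^\ell)=V_v(x,\ell)$. Every minimizer in (5.8) gives a contact point with $V(x,e^\ell)=V(x,q)$. Since $\mathcal TV$ is nondecreasing in $q$, it suffices to verify (2.2) at contact points. These have two useful properties:

- If $v\in\mathcal B$, then $z-v\in G_2$. Indeed, $V_v>V_*$ when $z-v\in\partial G_2$, by the choice of $M_1$.
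- If $v=*$, then $z\notin z^0+\mathcal B$. Otherwise $V_{z-z^0}<V_*$, since $\psi(z^0)=0$.

*Step 3: contact points near $\theta^*$.* For $v\in\mathcal B$, let $\theta$ be as in Lemma 5.2. That lemma gives
$$
\mathcal A^{u_\theta(x)}V_v\le(\bar\rho+\lambda N^{-2}+KN^{-3})V_v .
$$
For $v=*$, put $\theta=\nabla\Psi_*(\ell)$. By (5.7),
$$
|\theta-\theta^*|\ge\frac{cM}{Nt_{\min}},\qquad|\nabla^k\Psi_*|\le KM^{1-k}|\theta-\theta^*|^k\quad(k=2,3). \tag{5.9}
$$
If $|\theta-\theta^*|\le\delta_0$, then (5.5) and (5.9) imply, for large $M$,
$$
\mathcal A^{u_\theta(x)}V_*\le\big(\rho(\theta)+KM^{-1}|\theta-\theta^*|^2\big)V_*\le\bar\rho\,V_* .
$$
In both cases, $z\in G_1$ and $\nabla_\ell\log V_v$ is bounded. Thus $\mathcal J_\varepsilon V_v\le K\varepsilon^{1-s}V_v$. For small $\varepsilon$, we obtain the strict inequality
$$
(\mathcal A^{u_\theta(x)}+\mathcal J_\varepsilon)V_v<rV_v
$$
at each of these contact points.

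Fix such an $\varepsilon$ and such a point, and use the feedback $u_\theta$ with $\theta$ frozen. It is Lipschitz by homogeneity. Near the point, $V_v$ is smooth and $V\le V_v$. The process leaves this neighborhood before time $h$ with probability $O(h^4)$. Itô's formula and the moment bounds give
$$
\mathcal TV\le V+h(\mathcal A^{u_\theta(x)}+\mathcal J_\varepsilon)V_v+o(h).
$$
Hence (2.2) holds strictly for some small dyadic $h$.

For this block, both sides of (2.2) are continuous in $(x,\ell)$. The contact points treated in this step form a compact set after the normalization $|x|=1$, $\ell\in\mathcal Z$. By homogeneity, finitely many blocks suffice for all of them.

*Step 4: the remaining contact points.* Let $v=*$ and $|\theta-\theta^*|>\delta_0$. We first show that $\theta\in\Delta$. This is clear if $|\theta-\theta^*|\le2\delta_0$. Otherwise $\theta=\nabla_\ell\log V_*$. At a contact point, increasing a coordinate of $\ell$ cannot decrease $V_*$, so $\theta\ge0$. Thus $\theta\in\Theta$, and we use the block assigned to it by (5.6).

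By (5.9), $Nt_{\min}\ge cM$. Consequently, $\Psi_*$ is defined and satisfies $|\nabla^2\Psi_*|\le K/M$ on a ball of radius $cM$ about $\ell$, modulo the direction $(1,\dots,1)$.

For nonzero $\xi\in\mathbb R^L_+$, put $\tilde\xi_j=\xi_j+\eta\|\xi\|/3$. The ratios of these numbers are at most $1+3/\eta$. For large $M$, Taylor's formula therefore gives
$$
\Psi_*(\ell+\log\tilde\xi)\le\Psi_*(\ell)+\theta\cdot\log\tilde\xi+1 .
$$
With $q=e^\ell$ and coordinatewise products, (5.8) yields
$$
V(x',q\xi)\le e^{2K_0+1}\frac{|x'|^2}{|x|^2}\,\tilde\xi^{\,\theta}\,V(x,q). \tag{5.10}
$$

Apply this with $x'=X(h)$ and $\xi_j=q_j^+/q_j$. We have $\xi\le f+\zeta$, where $f$ is the likelihood vector without switching and $\zeta$ is the contribution of regime paths with at least one switch.

Let $d_{ij}\ge1$ be the length of a shortest nonempty path from $i$ to $j$ along edges of $\mathcal E$. Since $z\in G_1$, we have $q_i/q_j\le\varepsilon^{-sd_{ij}}$. Starting from $i$, the probability of ending at $j$ after at least one switch is at most $K\varepsilon^{d_{ij}}$. The conditional second-moment bound of Section 2 then gives
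$$
\int|X(h)|^2\|\zeta\|\,d\mathbb Q\le K\varepsilon^{1-s}|x|^2 . \tag{5.11}
$$
Separating the cases $\|\zeta\|\le\eta\|f\|/3$ and $\|\zeta\|>\eta\|f\|/3$, we also have
$$
\tilde\xi^{\,\theta}\le\prod_j(f_j+\eta\|f\|)^{\theta_j}+K\|\zeta\| .
$$
Combining this with (3.1), (5.6), (5.10) and (5.11), we get
$$
\mathcal TV\le\big(e^{-1}e^{\bar\rho h}+K\varepsilon^{1-s}\big)V\le e^{rh}V
$$
for small $\varepsilon$.

Steps 3 and 4 verify the hypothesis of Lemma 2.1. Hence $r_*(\varepsilon\Pi)\le\bar\rho+\lambda'N^{-2}$ for small $\varepsilon$. Letting $s\uparrow1$ and $\lambda'\downarrow\Lambda$ completes the proof. ∎

**Remark 5.4.** Step 1 uses only that $u$ is a nonanticipative functional of $X$ with $|u|\le K|X|$ and a well-posed closed loop. Removing the sampling in (1.2) therefore cannot improve the expansion. Theorem 5.1 does not cover a maximizer on the boundary of $\Delta$ or several optimal feedbacks at $\theta^*$. In those cases we prove only the limit in Theorem 3.1.

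## 6. Examples

The first example computes the threshold. The other two verify the hypotheses of Theorem 5.1.

**Example 6.1.** Let $B,\sigma>0$, and let the hidden regime $\alpha_t\in\{1,-1\}$ be the sign of the actuator:
$$
dX=(AX+\alpha_tBu)\,dt+\sigma X\,dW_1+u\,dW_2 .
$$
Let $w\in[-1,1]$ be the mean of the sign under $\theta$, and put $p(k)=k^2/(\sigma^2+k^2)$. Formula (4.2) reads
$$
\Phi(w,k)=2A+\sigma^2+2wBk+k^2-\tfrac12(1-w^2)B^2p(k).
$$
Let $k_*\ge0$ minimize $\Phi(0,\cdot)$, so that $k_*^2=(B\sigma/\sqrt2-\sigma^2)_+$.

The worst mixture is $w=0$. By symmetry, it suffices to consider $w\ge0$. If $wB\le k_*$, then
$$
\Phi(w,-k_*)-\Phi(0,k_*)=-2wBk_*+\tfrac12w^2B^2p(k_*)\le0 .
$$
If $wB>k_*$, then
$$
\Phi(w,-wB)\le2A+\sigma^2-\tfrac12B^2p(k_*)\le\Phi(0,k_*).
$$
Therefore
$$
\lim_{\varepsilon\downarrow0}r_*(\varepsilon\Pi)=2A+\sigma^2-\Big(\frac B{\sqrt2}-\sigma\Big)_+^2 .
$$
With an observed sign, the limit is $2A+\sigma^2-B^2$.

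When $B>\sqrt2\sigma$, the optimal gains $\pm k_*$ are nonzero although the averaged plant has no control in its drift. They serve only to gather information. When $B\le\sqrt2\sigma$, the limit is the rate of the uncontrolled system, and Theorem 3.1 gives $r_*(\varepsilon\Pi)=\bar\rho+O(\varepsilon)$. So the logarithmic law does not follow from (H1) alone.

The next two examples use a common perturbation argument. In both, $\mathcal L^{\theta,kx}|x|^2=\Phi_\sigma(\theta,k)|x|^2$, where
$$
\Phi_\sigma(\theta,k)=\rho_0(\theta)+|k-k_0(\theta)|^2+E_\sigma(\theta,k),\qquad E_\sigma\ge0. \tag{6.1}
$$
Here $\rho_0$ is a strictly concave quadratic with interior maximizer $\theta^0$, and $k_0$ is affine. As $\sigma\to0$, $E_\sigma\to0$ with all derivatives, locally uniformly on $\Delta\times\mathcal O$. The set $\mathcal O$ is open, dense, and contains $k_0(\theta^0)$.

It follows that $\rho=\min_k\Phi_\sigma\to\rho_0$ uniformly on $\Delta$. For $\theta$ near $\theta^0$ and small $\sigma$, the function $\Phi_\sigma(\theta,\cdot)$ is uniformly convex on a fixed ball about $k_0(\theta^0)$. Outside that ball, it is at least $\rho_0+|k-k_0|^2$. Hence its minimizer is unique and smooth in $\theta$, inequality (5.1) holds, and $\rho\to\rho_0$ in $C^2$ near $\theta^0$. Thus, for small $\sigma>0$, (H2) holds with $\varphi_\theta=|x|^2$, and $H>0$.

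**Example 6.2.** Let $L=2$, $B(1)=5$, $B(2)=-3$, and
$$
dX=(AX+B(\alpha_t)u)\,dt+\sigma X\,dW_1+u\,dW_2 .
$$
Then (6.1) holds with $\mathcal O=\{k\neq0\}$ and
$$
k_0=3-8\theta_1,\qquad\rho_0=2A-7-32\big(\theta_1-\tfrac14\big)^2,\qquad E_\sigma=\sigma^2+\frac{32\,\theta_1\theta_2\,\sigma^2}{\sigma^2+k^2}.
$$
For $v=(1,-1)$, both $\langle\Sigma v,v\rangle$ and $\langle Hv,v\rangle$ tend to $64$ as $\sigma\to0$. Theorem 5.1 therefore applies for every small $\sigma>0$ and every irreducible $\Pi$. By (5.4),
$$
\bar\rho\to2A-7,\qquad\Lambda\to8\pi^2\qquad(\sigma\to0).
$$
With an observed regime, the corresponding threshold tends to $2A-9$.

**Example 6.3.** Let $L=3$, and identify the state and control spaces with $\mathbb C$ and $\mathbb C^2$. Let $\mu(1),\mu(2),\mu(3)\in\mathbb R^2$ be the vertices of an equilateral triangle with center $o=(1/5,0)$ and circumradius $1$. Put $\nu=(0,1)$, and consider
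$$
dX=\Big[AX+\sum_{l=1}^2(\mu_l(\alpha_t)+\mathrm i\nu_l)u_l\Big]dt+\sum_{l=1}^2u_l\,dW_l+\sigma\Big(X\,dZ_0+\sum_{l=1}^2u_l\,dZ_l\Big).
$$
Here $A$ is real. The processes $W_1,W_2$ and the real and imaginary parts of $Z_0,Z_1,Z_2$ are independent standard Brownian motions. Thus (H1) holds.

Write $\mu_\theta=\sum_i\theta_i\mu(i)$ and $u=kx$. Let $S_k$ be the real matrix with rows $\operatorname{Re}k$ and $\operatorname{Im}k$. By rotation invariance we may take $x=1$, and then
$$
a=S_kS_k^\top+\sigma^2(1+|k|^2)I,\qquad b_i-b_\theta=S_k(\mu(i)-\mu_\theta).
$$
We have $S_k^\top a^{-1}S_k\le I$, with convergence to $I$ as $\sigma\to0$ on $\mathcal O=\{\det S_k\neq0\}$. Hence (6.1) holds with
$$
k_0=-\mu_\theta+\mathrm i\nu,\qquad\rho_0=2A-\tfrac32+|o|^2-\tfrac12|\mu_\theta+o|^2 .
$$
The maximizer satisfies $\mu_{\theta^0}=-o$, which is interior to the triangle, and $k_0(\theta^0)\in\mathcal O$. Both $\langle\Sigma v,v\rangle$ and $\langle Hv,v\rangle$ tend to $|\sum_iv_i\mu(i)|^2$.

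Theorem 5.1 therefore applies for small $\sigma>0$ and irreducible $\Pi$. By (5.3), as $\sigma\to0$, $\Lambda$ tends to the first Dirichlet eigenvalue of minus one half of the Laplacian on
$$
\{\xi\in\mathbb R^2\mid(\mu(i)-\mu(j))\cdot\xi<1\text{ for all }(i,j)\in\mathcal E\}.
$$
For cyclic switching $1\to2\to3\to1$, this set is an equilateral triangle of side $2$, and the eigenvalue is $2\pi^2/3$. If all six transitions are possible, it is a regular hexagon inside that triangle, and the eigenvalue is strictly larger.

## References

1. B. Bercu, F. Dufour and G. Yin, *Almost sure stabilization for adaptive controls of regime-switching LQ systems with a hidden Markov chain*, arXiv:0807.1413.
2. D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), pp. 1–8.
3. É. Brunet and B. Derrida, *Shift in the velocity of a front due to a cutoff*, Phys. Rev. E, 56 (1997), pp. 2597–2604.
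4. P. E. Caines and J.-F. Zhang, *On the adaptive control of jump parameter systems via nonlinear filtering*, SIAM J. Control Optim., 33 (1995), pp. 1758–1777.
5. N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.
6. H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist., 23 (1952), pp. 493–507.
7. J. Ding, Y. Peres, G. Ranade and A. Zhai, *When multiplicative noise stymies control*, arXiv:1612.03239.
8. L. C. Evans, *The perturbed test function method for viscosity solutions of nonlinear PDE*, Proc. Roy. Soc. Edinburgh Sect. A, 111 (1989), pp. 359–375.
9. A. A. Feldbaum, *Dual control theory I*, Autom. Remote Control, 21 (1960), pp. 874–880.
10. D. A. Gomes, *A stochastic analogue of Aubry–Mather theory*, Nonlinearity, 15 (2002), pp. 581–603.
11. Z. Guo, *Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems*, arXiv:2610.34197.
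12. M. Herbster and M. K. Warmuth, *Tracking the best expert*, Machine Learning, 32 (1998), pp. 151–178.
13. Y. Ji and H. J. Chizeck, *Controllability, stabilizability, and continuous-time Markovian jump linear quadratic control*, IEEE Trans. Automat. Control, 35 (1990), pp. 777–788.
14. R. Khasminskii and O. Zeitouni, *Asymptotic filtering for finite state Markov chains*, Stochastic Process. Appl., 63 (1996), pp. 1–10.
15. J.-M. Lasry and P.-L. Lions, *Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints*, Math. Ann., 283 (1989), pp. 583–630.
16. X. Li, X. Y. Zhou and M. Ait Rami, *Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon*, J. Global Optim., 27 (2003), pp. 149–175.
17. Y. Sattar, Z. Du, D. Ataee Tarzanagh, L. Balzano, N. Ozay and S. Oymak, *Identification and adaptive control of Markov jump systems: sample complexity and regret bounds*, arXiv:2111.07018.
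18. J. Sun and J. Yong, *Stochastic linear quadratic optimal control problems in infinite horizon*, Appl. Math. Optim., 78 (2018), pp. 145–183.
19. W. M. Wonham, *Some applications of stochastic differential equations to optimal nonlinear filtering*, SIAM J. Control, 2 (1965), pp. 347–369.
20. F. Wu, X. Li and X. Zhang, *Stochastic linear quadratic optimal control problems with regime-switching jumps in infinite horizon*, arXiv preprint, March 2024.
21. F. Xue and L. Guo, *Necessary and sufficient conditions for adaptive stabilizability of jump linear systems*, Commun. Inf. Syst., 1 (2001), pp. 205–224.
22. M. Zakai, *On the optimal filtering of diffusion processes*, Z. Wahrsch. Verw. Gebiete, 11 (1969), pp. 230–243.
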